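# Minimization of Bivariate Rational Functions using Sum-of-Squares Programs of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lower bound $L$ on a rational function $r$ can be updated by applying a sum-of-squares (SOS) relaxation on the sphere to $(r-L)^2$. This paper studies what happens when the update is repeated and the degree of the relaxation is never increased. For every rational function of two variables and degree $d$ that is bounded below, SOS polynomials of degree $4d-4$ make the iteration converge to the infimum, attained or not. The exact infimum is reached in finitely many steps if the projective curve at the optimal level has finitely many real points. For a polynomial, this means that the set of minimizers is finite or empty. The finiteness assumption cannot be dropped, and the number of steps cannot be bounded in terms of $d$. In $n$ variables, a degree depending only on $n$ and $d$ gives convergence if the homogenized numerator and denominator have no common real zero. The proof also shows that the multiplier of degree $d-4$ in Hilbert's theorem on nonnegative ternary forms can be chosen positive definite.

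## I. INTRODUCTION

Many problems in control reduce to finding the infimum of a polynomial or a rational function, and SOS relaxations are a standard source of certified lower bounds. When a relaxation is not exact, its degree is usually raised, and the semidefinite program (SDP) grows accordingly. Two devices used by Lavaei, Sojoudi and Aghdam [1] suggest a different remedy:

- The objective is homogenized, and an SOS certificate is sought on the unit sphere [1, Theorems 2 and 4].
- When a lower bound $L$ is known, the objective $r$ is replaced by $(r-L)^2$ [1, Section IV-C].

In [1], the second device serves to make the objective of a constrained problem bounded below, and the choice of $L$ is regarded as immaterial. This is true for the exact infimum, but the value of the relaxation does depend on $L$. That value provides a new lower bound, which can be used as the next $L$. It is natural to ask whether this feedback closes the gap while the size of the SDP stays fixed.

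The question is studied here for unconstrained problems. In two variables the answer is always affirmative, and a Gram matrix of order $d(2d-1)$ suffices for an objective of degree $d$. For a bivariate polynomial with finitely many minimizers, or none, the gap becomes exactly zero after finitely many steps. No assumption is made on the Hessian at the minimizers, and the size of the SDP does not depend on the coefficients. Without feedback, no fixed size of this relaxation is exact, even for sextics.

Section II reviews earlier work and states the classical results that are needed. The case of two variables is solved in Section III. Section IV treats more variables and the limits of the method. Exact examples are given in Section V, followed by conclusions in Section VI.

## II. PRELIMINARIES

Let $r=f/h$ be a nonconstant rational function of $x\in\mathbb R^n$, with $f$ and $h$ coprime, whose infimum $\alpha_*$ is finite. One may assume $h\ge 0$ [1, Lemma 1]. Put $d=\max(\deg f,\deg h)$, and define the forms

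$$\bar f=\mu^d f(x/\mu),\qquad \bar h=\mu^d h(x/\mu),\qquad P=\bar f-\alpha_*\bar h,\qquad \rho=\|x\|^2+\mu^2 .$$

Then $d$ is even, and $P$ and $\bar h$ are nonnegative and coprime. Zeros of forms are counted in projective space. The set of SOS polynomials is denoted by $\Sigma$. It is closed in each bounded degree.

For a form $F$ of even degree, the certificate used in [1] is

$$F=(1-\rho)\phi_1+\phi_2,\qquad \phi_2\in\Sigma. \tag{1}$$

It has a solution with $\deg\phi_2\le \deg F+2j$ if and only if $\rho^jF\in\Sigma$ [2]. The integer $j$ will be called the *level*. Level zero is the basic relaxation of [3].

Reznick [4] showed that every positive definite form is certified at some level. Scheiderer [5] showed the same for every nonnegative ternary form. Hence the relaxation of [1] is exact in two variables if its level is unrestricted. However, no single level works for all ternary sextics [6], and the cone of nonnegative ternary sextics has no semidefinite representation at all [7]. The finite convergence theorem of [8] likewise gives an order that depends on the instance, while recent quantitative bounds such as those in [9] depend on the required accuracy.

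The works [10], [11] strengthen the certificate by adding conditions on the gradient. No such conditions are used here.

Hilbert [12] proved that a nonnegative ternary form of degree $d\ge4$ becomes SOS after multiplication by a nonzero nonnegative form of degree $d-4$. This result is used computationally in [13] and extended to other surfaces in [14]. It gives a test of fixed size for a proposed lower bound. Since the multiplier is unknown, the condition is bilinear in the multiplier and the bound, and bisection yields only approximations. Moreover, the theorem allows the multiplier to vanish. The multiplier of [5] does not vanish, but its degree is not controlled.

Several ideas below are borrowed. The update rule has the form of Morrison's least-squares method [15], with a relaxation in place of an exact minimization. Lemma 2 is a version with degree bounds of Scheiderer's local-global principle [16]. The use of adjoint curves goes back to [12], and Lemma 3 uses the quaternionic divisor classes of a curve without real points [17]. The counterexamples combine Hilbert's perturbation method [18], the scaling argument of [6], and a sign obstruction on a triangle that also occurs in [19].

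Some terminology is needed. A form of even degree is a *formal SOS* at a real point if, in an affine chart, it is a sum of squares of power series centered at that point. A *finite scheme* $\Gamma$ is a zero-dimensional or empty closed subscheme of projective space, defined over $\mathbb R$. It may have nonreal points. The space of real forms of degree $t$ vanishing on it is denoted by $I_t(\Gamma)$. For $t\geq 1$, the scheme is *$t$-regular* if it imposes independent conditions on forms of degree $t-1$. This property passes to subschemes and to larger $t$. The scheme defined by the product of the ideals of $\Gamma$ and $\Gamma'$ is denoted by $\Gamma\Gamma'$.

**Theorem 1:** The following results are known.

(a) [20] On a smooth, geometrically irreducible, projective real curve without real points, $-1$ is a sum of two squares of real rational functions.

(b) [21] A nonnegative real analytic germ in two variables is a sum of squares of analytic germs.

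(c) [22] If $\Gamma$ is $s$-regular and $\Gamma'$ is $t$-regular, then $\Gamma\Gamma'$ is $(s+t)$-regular, and $I_{s+t}(\Gamma\Gamma')$ is spanned by the products of elements of $I_s(\Gamma)$ and $I_t(\Gamma')$.

(d) [23, Appendix A] Let a real plane curve of degree $d$ be irreducible over $\mathbb C$, and let its normalization have genus $g$. Its conductor scheme $\Gamma$ is supported at its singular points and imposes independent conditions on forms of degree at least $d-3$. For $0\le t<d$, pullback identifies $I_t(\Gamma)$ with the space of all real sections of a line bundle of degree $2g-2+(t-d+3)d$ on the normalization.

Part (c) follows from the inequality $\operatorname{reg}(IJ)\le\operatorname{reg}I+\operatorname{reg}J$ for ideals of finite schemes. Indeed, an ideal of regularity at most $t$ is generated in degrees at most $t$ and is saturated in degrees at least $t$.

## III. THE ITERATION IN TWO VARIABLES

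### A. Criteria for convergence and termination

Fix a level $j$. For $L\le\alpha_*$, the relaxation (1) applied to $(r-L)^2$ is the SDP

$$\beta_j(L)=\max\left\{\beta:\ \rho^j\left((\bar f-L\bar h)^2-\beta\bar h^2\right)\in\Sigma\right\}. \tag{2}$$

The maximum exists, and $0\le\beta_j(L)\le(\alpha_*-L)^2$. Starting from any $L_0<\alpha_*$, define

$$L_{i+1}=L_i+\sqrt{\beta_j(L_i)} . \tag{3}$$

This is a nondecreasing sequence of lower bounds. The iteration is said to *terminate* if $L_i=\alpha_*$ for some $i$. Lemmas 1 and 2 hold for every $n$.

**Lemma 1:**

(a) If $\beta_j(L)>0$ for every $L<\alpha_*$, then $L_i\to\alpha_*$.

(b) Assume that $L_i\to\alpha_*$. The iteration terminates if and only if

$$\rho^j(P^2+2\delta P\bar h)\in\Sigma\quad\text{for some }\delta>0. \tag{4}$$

*Proof:* Suppose that $L_i\to L<\alpha_*$. Put $G=\bar f-L\bar h$ and $\eta=L-L_i$. The identity

$$2(G+\eta\bar h)^2=G^2-2\eta^2\bar h^2+(G+2\eta\bar h)^2$$

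gives $\beta_j(L_i)\ge\beta_j(L)/2-\eta^2$. Thus the steps in (3) do not tend to zero, a contradiction.

For (b), the step from $\alpha_*-\delta$ lands at $\alpha_*$ exactly when the membership in (4) holds for that $\delta$. If it holds for one $\delta$, it holds for all smaller ones, by taking convex combinations with $\rho^jP^2$. ∎

### B. From local to global sums of squares

Call a form $\sigma$ of degree $2t$ a *full sum* for $\Gamma$ if $\Gamma$ is $t$-regular and $\sigma=\sum a_i^2$, where the $a_i$ span $I_t(\Gamma)$. By Theorem 1(c), the product of full sums for $\Gamma$ and $\Gamma'$ is a full sum for $\Gamma\Gamma'$. The form $\rho$ is a full sum for the empty scheme. In particular, for every form $m$,

$$C\rho^{\deg m}-m^2\in\Sigma\quad\text{for all large }C. \tag{5}$$

**Lemma 2:** Let $\sigma$ be a full sum for $\Gamma$. Let $H$ be a form of the same degree $2t$ that is a formal SOS at every real point of $\Gamma$. Then $H+C\sigma\in\Sigma$ for all large $C$.

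*Proof:* Dehomogenize in a real affine chart containing $\Gamma$. Let $S$ be the polynomial ring of the chart and $I$ the ideal of $\Gamma$. Let $N=I\cap S_{\le t}$, which is the span of the $a_i$.

The algebra $A=S/I^2$ is a finite product of finite-dimensional local algebras. In the factors at real points, $H$ is SOS by assumption. The other factors contain a square root of $-1$, so all their elements are SOS. Hence $H=\sum u_k^2$ in $A$.

Let $e_l$ be a basis of $A$. For small $\eta>0$, the element $1-\eta^2\sum e_l^2$ is a square, by the binomial series. Thus $1=\sum c_l^2$ with the $c_l$ spanning $A$. After replacing the $u_k$ by the products $c_lu_k$, one may assume that their linear span is an ideal of $A$. Its image in $S/I$ is $J/I$ for an ideal $J\supseteq I$.

By regularity, $S_{\le t}$ maps onto $S/I$. Choose $b_k\in S_{\le t}$ with $b_k\equiv u_k$ modulo $I$. Factoring $u_k^2-b_k^2$ and using $I^2\subseteq IJ$ gives

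$$H-\sum b_k^2\in IJ.$$

Also, $J\cap S_{\le t}=\operatorname{span}(b_k)+N$. Both $I$ and $J$ define $t$-regular schemes, so Theorem 1(c) yields

$$H-\sum b_k^2=2\sum b_kn_k+Q(a),$$

where $n_k\in N$ and $Q$ is a quadratic form in the $a_i$. Therefore $H=\sum(b_k+n_k)^2+Q'(a)$ for another quadratic form $Q'$. For large $C$, the quadratic form $Q'(a)+C\sum a_i^2$ is positive semidefinite. ∎

### C. Sums of squares vanishing on a curve

The next task is to find a full sum of small degree that is divisible by a given ternary form.

**Lemma 3:** Let $Y$ be a smooth, geometrically irreducible, projective real curve of genus $g$ without real points. Let $D$ be a real divisor of degree at least $2g+1$. Then the real Riemann–Roch space of $D$ has a finite spanning set $a_i$ with $\sum a_i^2=0$.

*Proof:* Write $\mathcal L(\cdot)$ for complex Riemann–Roch spaces. In this proof a bar denotes conjugation. By Theorem 1(a), there is a complex rational function $\varphi$ with $\varphi\bar\varphi=-1$. If $A$ is its polar divisor, then $\operatorname{div}\varphi=\bar A-A$.

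Let $B$ be a real divisor, and take $u\in\mathcal L(A+B)$ and $v\in\mathcal L(D-A-B)$. The function $u'=\varphi\bar u$ also lies in $\mathcal L(A+B)$. Thus $uv$ and $u'v$ lie in $\mathcal L(D)$, and

$$(uv)\overline{(uv)}+(u'v)\overline{(u'v)}=0. \tag{6}$$

This is a vanishing sum of four real squares, including those of the real and imaginary parts of $uv$. It suffices to show that the products $uv$ span $\mathcal L(D)$ as $B$ varies, since finitely many relations (6) can then be added.

Choose $e\in\{g,g+1\}$ with $e\equiv\deg A \pmod 2$, and put $e'=\deg D-e\ge g$. Let $U$ be the nonempty open set of classes $\xi\in\operatorname{Pic}^e(Y_{\mathbb C})$ for which both $\xi$ and $D-\xi$ are nonspecial. Let $W$ be the variety of pairs $(D_1,D_2)$ of effective divisors with $[D_1]\in U$ and $D_1+D_2\sim D$.

The variety $W$ is a bundle over $U$ with fiber $\mathbb P^{e-g}\times\mathbb P^{e'-g}$. It is therefore irreducible, of dimension $\deg D-g=\dim|D|$. The addition map $W\to|D|$ has finite fibers, so it is dominant.

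The classes $[A+B]$ of degree $e$, with $B$ real, are Zariski dense in $\operatorname{Pic}^e$. To see this, take $B=B_0+\sum_{i=1}^g(y_i+\bar y_i)$, where $B_0$ is a fixed real divisor of the appropriate even degree. The pairs $(y,\bar y)$ are Zariski dense in $Y_{\mathbb C}^2$, and the Abel–Jacobi map from $Y_{\mathbb C}^{2g}$ is surjective.

The fibers over these classes are consequently dense in $W$. Their images are dense in $|D|$, so the products $uv$ span $\mathcal L(D)$. ∎

**Lemma 4:** Let $G$ be a real ternary form of degree $d\ge2$ with finitely many real zeros. There is a form $m$ of degree $d-2$ such that $Gm$ is a full sum for a scheme supported on $G=0$. If $G$ is irreducible over $\mathbb C$ and $d\ge4$, one can take $\deg m=d-4$.

*Proof:* Every nonconstant real factor of $G$ has finitely many real zeros, and hence has even degree. Full sums can be multiplied by each other and by $\rho$. It is therefore enough to treat $G$ irreducible over $\mathbb R$.

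Suppose first that $G$ is reducible over $\mathbb C$. Then $G=\pm(u^2+v^2)$, with $u,v$ coprime real forms of degree $d/2$. The complete intersection $\Gamma=\{u=v=0\}$ is $(d-1)$-regular. The products of $u$ and $v$ with monomials of degree $d/2-1$ span $I_{d-1}(\Gamma)$. Thus $\rho^{d/2-1}(u^2+v^2)$ is a full sum.

Now let $G$ be irreducible over $\mathbb C$. The normalization of $G=0$ has no real point, since otherwise it would have infinitely many. Let $\Gamma$ be the conductor scheme. Take $t=d-1$, or take $t=d-2$ if $d\ge4$. By Theorem 1(d), $\Gamma$ is $t$-regular, and $I_t(\Gamma)$ is the space of real sections of a line bundle of degree at least $2g+2$. Lemma 3 gives a spanning set of $I_t(\Gamma)$ whose sum of squares vanishes on the curve. This sum is $Gm$, with $\deg m=2t-d$. ∎

### D. The main result

No power of $\rho$ is a multiplier for all nonnegative ternary forms of a given degree at least six [6]. The following theorem shows that a fixed power does suffice once a large multiple of a suitable square is added.

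**Theorem 2:** Let $G$ be a ternary form of degree $d\ge2$ with finitely many real zeros. Let $H$ be a form of degree $2d$ that is nonnegative in a neighborhood of each of them. Then

$$\rho^{d-2}(H+CG^2)\in\Sigma\quad\text{for all large }C .$$

*Proof:* Take $m$ of degree $d-2$ from Lemma 4. Then $(Gm)^2$ is a full sum of degree $4d-4$, for a scheme supported on $G=0$. By Theorem 1(b), $\rho^{d-2}H$ is a formal SOS at the real points of this scheme. Lemma 2 gives

$$\rho^{d-2}H+C_1G^2m^2\in\Sigma$$

for some $C_1>0$. Add $G^2(C\rho^{d-2}-C_1m^2)$, which is SOS for large $C$ by (5). ∎

**Theorem 3:** Let $n=2$ and $j\ge d-2$. For every $L_0<\alpha_*$, the iteration (3) converges to $\alpha_*$. If $P$ has finitely many real zeros, it terminates. In particular, it terminates for every bivariate polynomial that is bounded below and has finitely many minimizers, or none.

*Proof:* Let $\delta>0$ and $G=P+\delta\bar h$. The real zeros of $G$ are common zeros of the coprime forms $P$ and $\bar h$, so there are finitely many. The form $H=G^2-\delta^2\bar h^2$ is nonnegative. Theorem 2 gives $C>0$ such that

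$$\beta_j(\alpha_*-\delta)\ge\frac{\delta^2}{1+C}>0 .$$

Convergence follows from Lemma 1(a).

If $P$ has finitely many real zeros, apply Theorem 2 with $G=P$ and $H=P\bar h$. This gives (4) with $\delta=1/(2C)$.

For a polynomial $f$, the real zeros of $P$ are the minimizers of $f$ together with the real zeros of its leading form. The latter is a nonzero binary form and has finitely many zeros. ∎

**Remark 1:** At level $d-2$, the SOS polynomial in (2) has degree $4d-4$, and its Gram matrix has order $d(2d-1)$. The proof shows that, for $L\le\alpha_*$, one has $\beta_{d-2}(L)=0$ only at $L=\alpha_*$. Thus termination can be recognized without exhibiting a minimizer.

Under an additional assumption, the multiplier is unnecessary for convergence.

**Theorem 4:** Let $n=2$, and assume that $\bar f$ and $\bar h$ have no common real zero. For a polynomial, this means that its leading form is positive definite. Then (3) converges to $\alpha_*$ already at level zero.

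*Proof:* Let $G$ be any positive definite ternary form of degree $d$. By Lemma 4 and multiplication by $\rho$, there is a full sum $Gm$ with $\deg m=d$, for a scheme without real points. Lemma 2 gives $C>0$ with $CGm-2\rho^d\in\Sigma$. By (5), $\rho^d-\eta^2m^2\in\Sigma$ for some $\eta>0$. Adding these two forms and $(CG/(2\eta)-\eta m)^2$ yields

$$\frac{C^2}{4\eta^2}G^2-\rho^d\in\Sigma. \tag{7}$$

Take $G=P+\delta\bar h$ and apply (5) to $\bar h$. This gives $\beta_0(\alpha_*-\delta)>0$, so Lemma 1(a) applies. ∎

Two consequences for nonnegative polynomials follow. The first combines Hilbert's degree bound with the strict positivity of Scheiderer's multiplier.

**Corollary 1:** For every nonnegative ternary form $F$ of degree $d\ge4$, there is a positive definite form $q$ of degree $d-4$ with $qF\in\Sigma$.

*Proof:* The form $F$ is a square times a product of nonnegative forms irreducible over $\mathbb R$. Each of these factors has finitely many real zeros, because its real zeros are singular points. Factors that are quadratic or reducible over $\mathbb C$ are already SOS.

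For any other factor $G$, of degree $e\ge4$, Lemma 4 gives a full sum $Gm$ with $\deg m=e-4$. Necessarily $m\ge0$. Theorem 1(b) and Lemma 2, applied to $H=\rho^{e/2-2}G$, give

$$G\,(\rho^{e/2-2}+Cm)\in\Sigma$$

for some $C>0$. The multiplier in parentheses is positive definite. Multiply these multipliers together, and use a power of $\rho$ to reach degree $d-4$. ∎

**Corollary 2:** Let $p$ be a nonconstant nonnegative bivariate polynomial with finitely many real zeros and a positive definite leading form. Then $p+C(p^2+p^4)\in\Sigma$ for all large $C$.

*Proof:* Let $G$ be the homogenization of $p$, of degree $d$. Take a full sum $Gm$ with $\deg m=d$, for a scheme supported on $G=0$. Theorem 1(b) and Lemma 2 give $G\mu^{3d}+C_1G^2m^2\in\Sigma$.

The form $G+\mu^d$ is positive definite. By (5) and (7), $C_2(G+\mu^d)^2-m^2\in\Sigma$ for some $C_2>0$. Hence $2C_2(G^2+\mu^{2d})-m^2\in\Sigma$. Multiply this by $C_1G^2$, add it to the first certificate, and set $\mu=1$. ∎

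## IV. MORE VARIABLES AND THE LIMITS OF THE METHOD

### A. An arbitrary number of variables

**Theorem 5:** For all $n$ and $d$ there is a level $j(n,d)$ with the following properties. If $\bar f$ and $\bar h$ have no common real zero, then (3) converges to $\alpha_*$ at every level $j\ge j(n,d)$. If, in addition, $P$ has finitely many real zeros, then the iteration terminates if and only if $P$ is a formal SOS at each of them. This last condition holds whenever the Hessian of $P$, in an affine chart, is positive definite at each zero.

*Proof:* The following statement is proved first. If $G$ has degree $d$ and finitely many real zeros, and $H$ has degree $2d$ and is a formal SOS at each of them, then $H+CG^2$ has a certificate (1) of bounded degree for some $C>0$. Here "bounded" means bounded in terms of $n$ and $d$.

The zero set $Z$ of $G$ on the unit sphere has bounded cardinality. Its vanishing ideal therefore has a bounded number of generators $u_l$ of bounded degree. The real Nullstellensatz, with the degree bounds of [24], gives identities of bounded degree

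$$u_l^{2e}+\sigma_l\equiv0\pmod{(G^2,\rho-1)},\qquad\sigma_l\in\Sigma .$$

Every polynomial $b$ is a difference of two squares. Hence $bu_l^{2e}$ is SOS modulo $(G^2,\rho-1)$, with bounded degrees whenever $\deg b$ is bounded.

Let $I$ be generated by $\rho-1$ and all the $u_l^{2e}$. The quotient by $I$ has bounded dimension and is supported on $Z$. By the local assumption and the Chinese remainder theorem, $H$ is SOS in this quotient, and the squares have representatives of bounded degree. Their difference from $H$ lies in $I$, with cofactors of bounded degree by Hermann's theorem [25]. It follows that

$$H\equiv\sigma+bG^2\pmod{\rho-1},$$

where $\sigma\in\Sigma$ and $b$ have bounded degree.

Write $b=b_1^2-b_2^2$. For large $C'$, the polynomial $C'(1+\rho)^{\deg b_2}-b_2^2$ is SOS. Thus $b+C$ is SOS of bounded degree modulo $\rho-1$ for large $C$. This proves the statement.

Taking $G=P+\delta\bar h$ and $H=-\bar h^2$ gives convergence by Lemma 1(a). At a real zero of $P$, the forms $\bar h$ and $\rho^j(P+2\delta\bar h)$ are positive, so they are locally squares of units. Hence (4) forces $P$ to be a formal SOS there. Conversely, if $P$ is a formal SOS at its zeros, taking $G=P$ and $H=P\bar h$ gives (4). The final assertion follows from the Morse lemma. ∎

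**Remark 2:** The level must grow with $n$. For odd $n$, the quartic $f=\sum(x_i^2-1)^2+(\sum x_i)^2$ has a positive definite leading form and $\alpha_*>0$. By [26], there is a linear functional on polynomials of degree at most $n-1$ that takes the value one at $1$, is nonnegative on squares, and vanishes on multiples of $x_i^2-1$ and of $\sum x_i$. Applying it to (2) with $\mu=1$ gives $\beta_j(0)=0$ whenever $2j+8\le n-1$.

### B. Sharpness of the conclusions

The counterexamples are all derived from one sextic.

**Lemma 5:** There is a nonnegative bivariate sextic $p$, with a positive definite leading form and exactly nine real zeros, all nondegenerate, such that $p^2+2\delta p\notin\Sigma$ for every $\delta>0$.

*Proof:* Put $w=x_1x_2(1-x_1-x_2)$, and parametrize the three lines of $w=0$ by

$$\gamma_1(t)=(t,0),\qquad\gamma_2(t)=(1-t,t),\qquad\gamma_3(t)=(0,1-t).$$

For $0\le t\le1$, they run around a triangle. For large $K$, define

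$$u_1=u_2=1+\frac{t(1-t)(3K-t)}{K^3},\qquad u_3=(1-2t)\left(1+\frac{t(1-t)}{K^2}\right).$$

Their values at $0$ and $1$ all equal $1$, except that $u_3(1)=-1$. As $K\to\infty$,

$$u_1(Ks)\to1-3s^2+s^3,\qquad u_3(Ks)/K\to-2s(1-s^2).$$

Thus each $u_i$ has three simple real roots. Assign to a root $\tau$ of $u_i$ the weight $|\tau(1-\tau)u_i'(\tau)|^{-1}$. The weight of the root $1/2$ of $u_3$ tends to $2$, while the other eight weights tend to zero. Fix $K$ so that the first weight exceeds the sum of the others.

Restriction of polynomials of degree at most six to the three lines has rank $28-10=18$. Its image therefore consists of all triples of such univariate polynomials that agree at the vertices. Choose $p_0$ with $p_0\circ\gamma_i=u_i^2$.

A cubic vanishing at the nine points $\gamma_i(\tau)$ restricts to $\kappa_iu_i$ on the $i$th line. Agreement at the vertices forces $\kappa_1=\kappa_2=\kappa_3=-\kappa_1$, so the cubic is a multiple of $w$. Hence cubics can take arbitrary values at the nine points. At each of them $\nabla p_0$ is a multiple of $\nabla w\ne0$. There is therefore a cubic $c$ such that $p_0+cw$ has zero gradient at all nine.

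Set $p=p_0+cw+Cw^2$. For large $C$, its Hessian is positive definite at the nine points. The homogenization of $p_0+cw$ is positive at every other real point of the three projective lines. By compactness, for large $C$ the homogenization of $p$ is positive everywhere except at the nine points.

Suppose that $p^2+2\delta p=\|a\|^2$ for a vector $a$ of polynomials, necessarily of degree at most six. Then $a\circ\gamma_i=u_ib_i$, where $b_i$ has degree at most three and $\|b_i(\tau)\|=\sqrt{2\delta}$ at each root $\tau$ of $u_i$. On the $i$th line, $a/p=b_i/u_i$. By partial fractions, its increment from $t=0$ to $t=1$ is

$$\sum_{u_i(\tau)=0}\frac{b_i(\tau)}{\tau(1-\tau)u_i'(\tau)} .$$

The three increments add up to zero. This is a vanishing sum of nine vectors, one of which is longer than the other eight together, a contradiction. ∎

Thus Theorem 4 cannot be strengthened to termination, and $p^4$ cannot be removed from Corollary 2. The next theorem concerns all levels.

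**Theorem 6:** Fix any level $j$ and any integer $N\ge1$.

(a) There is a bivariate sextic with a positive definite leading form, minimum zero and nine nondegenerate minimizers, for which (3), started at $-1$, does not terminate within $N$ steps.

(b) There is a nonnegative bivariate polynomial of degree $12$, vanishing on three lines, for which (3) does not terminate from any $L_0<0$.

*Proof:* Applying (2) to $f(\lambda x)$ is equivalent to applying it to $f(x)$ with the multiplier $\omega_\lambda=(1+\|x\|^2/\lambda^2)^j$. This multiplier tends to $1$ as $\lambda\to\infty$.

For (a), suppose that the iteration for $p(\lambda x)$ terminates within $N$ steps for arbitrarily large $\lambda$. With $\delta_i=-L_i\in[0,1]$, one has

$$\omega_\lambda\left((p+\delta_i)^2-(\delta_i-\delta_{i+1})^2\right)\in\Sigma .$$

Pass to a subsequence along which $\delta_0,\dots,\delta_N$ converge. The limits satisfy $\delta_0=1$ and $\delta_N=0$, so $\delta_i>0=\delta_{i+1}$ for some $i$. Closedness gives $p^2+2\delta_ip\in\Sigma$, contrary to Lemma 5.

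For (b), let $f=w^2p$. Suppose that, for arbitrarily large $\lambda$, there is $\delta>0$ with $\omega_\lambda(f^2+2\delta f)\in\Sigma$. Each square in this certificate is divisible by $w^2$. Dividing by $2\delta w^2$ gives $\omega_\lambda p=\|a\|^2$ on $w=0$, where the number of entries of $a$ can be taken independent of $\lambda$. Hence $a\circ\gamma_i=u_ib_i$, with $\deg b_i\le j$ and $\|b_i\|^2=\omega_\lambda\circ\gamma_i$.

Along a subsequence, the $b_i$ converge to polynomial vectors of constant norm one, which must be constant. Agreement at the vertices gives $b_1=b_2=b_3=-b_1$, a contradiction. By (4), the polynomial $f(\lambda x)$ has the required property for large $\lambda$. ∎

## V. EXAMPLES

The following identities are exact and can be checked by expansion. Put $a=x_1^2x_2$, $b=x_1x_2^2$ and $e=x_1x_2$, so that $ab=e^3$.

**Example 1:** The Motzkin polynomial $M=a^2+b^2+1-3e^2$ has minimum zero, and its basic SOS bound is $-\infty$. On the other hand,

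$$(M+4)^2-16=(M+2-2e^2)^2+4(ea-b)^2+4(eb-a)^2. \tag{8}$$

Thus one step at level zero leads from $L_0=-4$ to the exact minimum.

**Example 2:** Let $f=M(x_1,(x_1^2-1)x_2)$. The zeros of $M$ are $(\pm1,\pm1)$, and the substitution approaches these points without reaching them. Hence $f$ has the unattained infimum zero. Substitution in (8) shows that one step from $L_0=-4$ again gives the exact value.

**Example 3:** The Motzkin quotient $(a^2+b^2+1)/e^2$ has infimum $3$, and its basic SOS bound is $0$. Feeding this bound back gives the exact value in one step, because

$$\begin{aligned}(a^2+b^2+1)^2-9e^4={}&(a^2-e^2)^2+(b^2-e^2)^2+(1-e^2)^2\\&+2(ea-b)^2+2(eb-a)^2+2(e-ab)^2 .\end{aligned}$$

## VI. CONCLUSIONS

Feeding a lower bound back into the squared objective can replace an increase in the degree of an SOS relaxation. For bivariate rational functions that are bounded below, degree $4d-4$ always gives convergence. It gives the exact infimum in finitely many steps when the projective curve at the optimal level has finitely many real points. A uniform degree also exists in more variables when the homogenized numerator and denominator have no common real zero, although the proof gives no practical value for it. These results assume that each SDP is solved exactly, and they do not bound the number of steps. Estimates of that number in terms of the data, and explicit degrees for constrained problems, are not obtained here.
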